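# Ekeland's variational principle with a Morse index bound for polynomial functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a polynomial on $\mathbb R^n$ whose infimum is finite and not attained. We construct a minimizing Palais–Smale curve whose points satisfy Ekeland's inequality with the smallest possible constant, and along which the Hessian has at least $n-\kappa$ positive eigenvalues. Here $\kappa\le n-2$ is determined by the second fundamental form of the set of limit directions of minimizing sequences. For every proper nonsingular real projective variety, some polynomial with this set of directions attains the bound. For each $n\ge3$ we also give a positive polynomial whose Hessian is nowhere positive semidefinite. No such polynomial exists for $n\le2$.

*2020 Mathematics Subject Classification.* 14P10, 58E30, 90C23.

*Key words and phrases.* Polynomial functions, Ekeland's variational principle, Palais–Smale sequences, Morse index, second fundamental form.

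## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a $C^2$-function with finite infimum $f^*$. By Ekeland's variational principle [5], to each $\epsilon>0$ there corresponds a point $v$ with

$$f(v)\le f^*+\epsilon,\qquad f(z)\ge f(v)-\epsilon\|z-v\|\quad\text{for all }z\in\mathbb R^n.$$

Hence $f$ has a *minimizing Palais–Smale sequence*, that is, a sequence $\{v_j\}$ with $f(v_j)\to f^*$ and $f'(v_j)\to0$. By the principles of Omori [9] and of Borwein and Preiss [3], one may also require $\liminf_j\langle f''(v_j)\omega,\omega\rangle\ge0$ for every $\omega$.

For a polynomial that does not attain its infimum, Nguyen Thi Thao [12, Theorems 3.3 and 3.5] located such points and sequences on a half-branch of the tangency curve of Hà and Phạm [6]. The second order condition obtained there holds only in the limit. For $n=2$, however, the Hessian is positive semidefinite along a half-branch of a polar curve [12, Theorem 4.5]. Tangencies have since been used to characterize boundedness and attainment [11, 8], and first order conditions at infinity were developed in [10, 7]. To our knowledge, the sign of the Hessian for $n\ge3$ has not been settled.

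We show that this sign is controlled by the curvature of the set $D(f)\subset\mathbb S^{n-1}$ of limit directions of minimizing sequences. Section 2 attaches to this set an integer $\kappa\le\dim D(f)\le n-2$. For a polynomial with finite unattained infimum, Theorem 3.1 gives a half-branch along which Ekeland's inequality holds with the optimal constant $\|f'(v)\|$, the limit conditions of [12] hold with rates, and $f''$ has at least $n-\kappa$ positive eigenvalues. In particular, $f''$ is positive definite along this half-branch if the leading form of $f$ has finitely many zeros on the sphere, which is automatic for $n=2$. The same holds for $n=3$ if the leading form has no real linear factor. The half-branch is in general different from those of [12].

Section 4 shows that the bound $\kappa$ is attained for every nonsingular projective set of directions, and that the bound $n-2$ is attained in degree six. It also shows that, for every $n\ge3$, a positive polynomial may have no point at all with positive semidefinite Hessian.

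Two ingredients are borrowed. The expansion at infinity of the minimum of $f$ over expanding spheres is the basic tool of [11, 8]. The observation that the decay of $f$ along a half-branch yields one positive direction of $f''$ is from [12, Claims 3.7 and 4.7]. We replace the spheres by pieces of quadrics adapted to $D(f)$.

## 2. The set of minimizing directions

In this section and the next we assume:

$(*)$ $f:\mathbb R^n\to\mathbb R$ is a polynomial whose infimum $f^*$ is finite and is not attained.

We write $d$ for the degree of $f$ and $f_d$ for its leading form. Eigenvalues are counted with multiplicity. A *half-branch* is the image of an analytic semi-algebraic map $v:(s_0,+\infty)\to\mathbb R^n$ with $\|v(s)\|\to\infty$ as $s\to+\infty$.

We use the following standard facts (see [2, 4]), together with the Tarski–Seidenberg theorem. A semi-algebraic family of nonempty sets has a semi-algebraic selection. A semi-algebraic function of one variable has a convergent Puiseux expansion at $+\infty$. Thus bounded semi-algebraic curves have limits. Also, if $m$ is positive and semi-algebraic with $\liminf_{s\to+\infty}m(s)=0$, then for some $c_0,\beta>0$,

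$$m(s)\sim c_0s^{-\beta},\qquad m'(s)\sim-c_0\beta s^{-\beta-1},\qquad m''(s)\sim c_0\beta(\beta+1)s^{-\beta-2}.\tag{1}$$

**Definition 2.1.** The *set of minimizing directions* $D(f)$ consists of all limits $\lim_j x_j/\|x_j\|$ with $f(x_j)\to f^*$.

**Lemma 2.2.** *The set $D(f)$ is nonempty, compact and semi-algebraic. The form $f_d$ vanishes on it, so $\dim D(f)\le n-2$. If $E\subset\mathbb S^{n-1}\setminus D(f)$ is compact, then $\inf\{f(r\theta):r\ge0,\ \theta\in E\}>f^*$.*

*Proof.* By $(*)$, every minimizing sequence tends to infinity. The set $D(f)$ is the intersection over $\delta>0$ of the closures of the sets $\{x/\|x\|:x\ne0,\ f(x)<f^*+\delta\}$. This gives the first assertion. If $f(x_j)\to f^*$ and $x_j/\|x_j\|\to u$, then $f_d(u)=\lim f(x_j)/\|x_j\|^d=0$. Finally, a minimizing sequence in the cone over $E$ would have a limit direction in $E$. □

Let $D\subset\mathbb S^{n-1}$ be a nonempty semi-algebraic set of dimension at most $n-2$. A point $u\in D$ is *regular* if $D$ is a smooth submanifold near $u$. The dimension of this submanifold may depend on $u$. Regular points are open and dense in $D$.

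At a regular point we have an orthogonal decomposition $u^\perp=T_u\oplus N_u$, where $T_u$ is the tangent space of $D$ and $N_u\neq\{0\}$. For $\nu\in N_u$, the second fundamental form is the quadratic form on $T_u$ given by

$$\mathrm{II}_{u,\nu}(\xi)=\langle\gamma''(0),\nu\rangle,$$

where $\gamma$ is any smooth curve in $D$ with $\gamma(0)=u$ and $\gamma'(0)=\xi$.

**Definition 2.3.** We denote by $\kappa(D)$ the least number of nonpositive eigenvalues of $\mathrm{II}_{u,\nu}$, over all regular $u\in D$ and all $\nu\in N_u$.

The minimum is attained with $\|\nu\|=1$, and $0\le\kappa(D)\le\dim D$. For example, $\kappa(D)=0$ if $D$ has an isolated point or is a small sphere, while $\kappa(D)=k$ for a great $k$-sphere.

The rate at which $f$ approaches $f^*$ may vary with the direction. We need directions near which it is under control.

**Definition 2.4.** A point $u\in D(f)$ is *steady* if there are constants $\beta,c_1,c_2>0$, a neighbourhood $U$ of $u$ in $\mathbb S^{n-1}$, and a continuous curve $\vartheta(r)\in\mathbb S^{n-1}$ tending to $u$ as $r\to+\infty$, such that for large $r$

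$$f(r\theta)-f^*\ge c_1r^{-\beta}\quad\text{for all }\theta\in U,\qquad f(r\vartheta(r))-f^*\le c_2r^{-\beta}.$$

**Lemma 2.5.** *Steady points are dense in $D(f)$.*

*Proof.* Fix $u_0\in D(f)$. For $\rho,r>0$ put

$$M(\rho,r)=\min\{f(r\theta)-f^*:\theta\in\mathbb S^{n-1},\ \|\theta-u_0\|\le\rho\}.$$

By (1), for each $\rho$ we have $M(\rho,r)\sim c(\rho)r^{-\beta(\rho)}$ with $c(\rho),\beta(\rho)>0$.

The exponents in a semi-algebraic family form a finite set (cf. [4]). Indeed, a nonzero polynomial $R(\rho,r,M)$ vanishes on the graph of $M$. For all but finitely many $\rho$, the polynomial $R(\rho,\cdot,\cdot)$ is nonzero. Two of its monomials $r^iM^j$ and $r^{i'}M^{j'}$ must then have the same order in $r$, so $\beta(\rho)=(i-i')/(j-j')$.

Since $\beta(\rho)$ is also nondecreasing, it equals a constant $\beta$ on some interval $(0,\rho_0]$. For $\rho<\rho_0$, choose a minimizer $\vartheta(r)$ for $M(\rho,r)$ that is semi-algebraic in $r$. It converges to a point $u\in D(f)$ with $\|u-u_0\|\le\rho$. This point is steady, with $U=\{\theta:\|\theta-u_0\|<\rho_0\}$, $c_1=c(\rho_0)/2$ and $c_2=2c(\rho)$. □

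## 3. Polynomial functions on $\mathbb R^n$

**Theorem 3.1.** *Let $f$ satisfy $(*)$ and put $\kappa=\kappa(D(f))$. There are a half-branch $\Gamma$ and constants $\beta,c,K>0$ such that, for every $v\in\Gamma$ and $r=\|v\|$:*

(i) *$cr^{-\beta}\le f(v)-f^*\le Kr^{-\beta}$ and $cr^{-\beta-1}\le\|f'(v)\|\le Kr^{-\beta-1}$;*

(ii) *$f(z)>f(v)-\|f'(v)\|\,\|z-v\|$ for all $z\in\mathbb R^n\setminus\{v\}$;*

(iii) *every eigenvalue of $f''(v)$ is at least $-Kr^{-\beta-2}$;*

(iv) *at least $n-\kappa$ eigenvalues of $f''(v)$ are at least $cr^{-\beta-2}$.*

By (i) and (ii), for any $\epsilon>0$, all sufficiently distant points of $\Gamma$ satisfy Ekeland's principle. Letting $z\to v$ shows that no constant smaller than $\|f'(v)\|$ is possible in (ii).

We first construct a comparison function. We may assume that $f^*=0$. Positive eigenvalues persist under small perturbations, so the regular points at which the minimum in Definition 2.3 is attained form a nonempty open subset of $D(f)$. By Lemma 2.5, we can therefore fix a steady regular point $u$ and a unit vector $\nu\in N_u$ such that $\mathrm{II}=\mathrm{II}_{u,\nu}$ has exactly $\kappa$ nonpositive eigenvalues. Let $\beta,c_1,c_2,\vartheta$ be as in Definition 2.4.

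Write the points of the half-space $\langle x,u\rangle>0$ as

$$x=t(u+y),\qquad t>0,\quad y=\xi+\zeta\in T_u\oplus N_u.$$

Choose $\eta>0$ with $4\eta$ smaller than every positive eigenvalue of $\mathrm{II}$, and set

$$q(y)=\langle\nu,\zeta\rangle-\tfrac12\mathrm{II}(\xi)+2\eta\|\xi\|^2-\|\zeta\|^2.$$

Let $W\subset u^\perp$ be the sum of $N_u$ and the positive eigenspaces of $\mathrm{II}$. Then $\dim W=n-1-\kappa$, and the constant Hessian $q''$ is negative definite on $W$.

Let $D_u=\{y\in u^\perp:(u+y)/\|u+y\|\in D(f)\}$. Near $0$ this set is a graph over $T_u$, on which $\zeta=O(\|\xi\|^2)$ and $\langle\nu,\zeta\rangle=\frac12\mathrm{II}(\xi)+O(\|\xi\|^3)$. Hence, after decreasing $c_1$, there is $\rho\in(0,1]$ such that

$$q(y)\ge\eta\|y\|^2\qquad\text{for }y\in D_u,\ \|y\|\le\rho,\tag{2}$$

$$f(t(u+y))\ge c_1t^{-\beta}\qquad\text{for }\|y\|\le\rho\text{ and }t\text{ large}.\tag{3}$$

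For $a\ge0$ define

$$\phi_a(x)=t\,(a+q(y)).$$

This function is smooth on the half-space and positively homogeneous of degree one.

**Claim 3.2.** *There is $\sigma\in(0,\rho/4]$ such that, whenever $0<a\le\sigma$, $\|x-u\|\le\sigma$ and $0<\|h\|\le\sigma$,*

$$\|\phi_a'(x)\|\ge\tfrac12\qquad\text{and}\qquad\phi_a(x+h)-\phi_a(x)<\|\phi_a'(x)\|\,\|h\|.$$

*Proof.* We have $\phi_a'=au+\phi_0'$ and $\phi_a''=\phi_0''$. Moreover $\phi_0'(u)=\nu$ and $\langle\phi_0''(u)\nu,\nu\rangle=-2$. Thus $\phi_a'=\nu+O(\sigma)$ on the ball of radius $2\sigma$ about $u$. In particular $\|\phi_a'(x)\|=1+O(\sigma)$, which gives the first inequality.

Choose $\gamma>0$ such that $\langle\phi_0''e,e\rangle<0$ on a fixed neighbourhood of $u$ for all unit vectors $e$ with $\langle e,\nu\rangle\ge1-\gamma$. If $h/\|h\|$ is such a vector and $\sigma$ is small, then $\phi_a$ is strictly concave on the segment $[x,x+h]$, and the second inequality follows. Otherwise

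$$\phi_a(x+h)-\phi_a(x)\le(1-\gamma+O(\sigma))\|h\|,$$

and it again follows for small $\sigma$. □

*Proof of Theorem 3.1.* Put $\Lambda=2(c_2/c_1)^{1/\beta}$. Fix $a\in(0,\sigma]$ with

$$\Lambda a\le\eta\sigma^2,\qquad\Lambda a\le\beta\sigma/4,\tag{4}$$

and write $\phi=\phi_a$. Let

$$Y=\{y\in u^\perp:\|y\|\le\rho,\ q(y)\ge-a/2\},\qquad V=\{t(u+y):t>0,\ y\in Y\}.$$

On $V$, the ratios $\phi(x)/t$ and $\|x\|/t$ lie between positive constants. For $s>0$ the set $V\cap\phi^{-1}(s)$ is nonempty and compact. Put

$$m(s)=\min\{f(x):x\in V,\ \phi(x)=s\}>0,$$

and choose a minimizer $v(s)=t_s(u+y_s)$ that is semi-algebraic in $s$. We show in three steps that $\Gamma=\{v(s):s>s_0\}$ has the required properties when $s_0$ is large.

**Step 1.** *The minimizers are interior points of $V$.*

Since $0$ is interior to $Y$, the curve $r\vartheta(r)$ lies in $V$ for large $r$. Along it, $\phi$ is continuous and asymptotic to $ar$. Hence $\limsup_{s\to\infty}s^\beta m(s)\le c_2a^\beta$. On the other hand, (3) gives

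$$s^\beta m(s)\ge c_1(a+q(y_s))^\beta\ge c_1(a/2)^\beta.$$

So $m$ satisfies (1) with the present exponent $\beta$.

Let $y_*=\lim y_s$. As $f(v(s))\to0$, we have $y_*\in D_u$. The two estimates above and (2) give

$$a+\eta\|y_*\|^2\le a+q(y_*)\le\Lambda a/2.$$

Thus $q(y_*)\ge0$, and $\|y_*\|<\sigma$ by (4). In particular $y_*$ is interior to $Y$. For large $s$, therefore, $v(s)$ is interior to $V$ and

$$\|y_s\|\le\sigma,\qquad s\le\Lambda a\,t_s.\tag{5}$$

**Step 2.** *Proof of* (i), (iii) *and* (iv).

On $V$ we have $f\ge m\circ\phi$, with equality at the interior point $v=v(s)$. Consequently

$$f'(v)=m'(s)\phi'(v),\qquad f''(v)\ge(m\circ\phi)''(v),\tag{6}$$

the second relation being an inequality of quadratic forms.

The points $v(s)/s$ converge to $p=(u+y_*)/(a+q(y_*))$. By Euler's identities, $\langle\phi'(p),p\rangle=\phi(p)=1$ and $\phi''(p)p=0$. By homogeneity, $\phi'(v)\to\phi'(p)\ne0$ and $s\phi''(v)\to\phi''(p)$. Now (i) follows from (1) and (6). Moreover, $s^{\beta+2}(m\circ\phi)''(v)$ converges to the quadratic form

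$$A(\omega)=c_0\beta\big[(\beta+1)\langle\phi'(p),\omega\rangle^2-\langle\phi''(p)\omega,\omega\rangle\big].$$

Together with (6), this proves (iii).

For $\omega=w+\lambda p$ with $w\in W$ and $\lambda\in\mathbb R$, we have

$$A(\omega)=c_0\beta\Big[(\beta+1)\big(\langle\phi'(p),w\rangle+\lambda\big)^2-\frac{\langle q''w,w\rangle}{\langle p,u\rangle}\Big].$$

This is positive unless $w=0$ and $\lambda=0$. So $A$ is positive definite on $W\oplus\mathbb Rp$, which has dimension $n-\kappa$. The min-max characterization of eigenvalues and (6) give (iv).

**Step 3.** *Proof of* (ii).

Let $s$ be large, and put $v=v(s)$ and $t=t_s$. By (5), Claim 3.2 applies at $x=v/t$, so $\|\phi'(v)\|\ge1/2$.

Suppose first that $\|z-v\|\ge\sigma t$. Using (4), (5), (6) and $s|m'(s)|/m(s)\to\beta$, we obtain

$$\|f'(v)\|\,\|z-v\|\ge\frac{\sigma}{2\Lambda a}\,s|m'(s)|\ge\frac2\beta\,s|m'(s)|\ge m(s)=f(v).$$

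Since $f(z)>0$, (ii) holds.

Suppose next that $0<\|z-v\|<\sigma t$. Then $\|z/t-u\|\le2\sigma\le1/2$. Hence $z=t'(u+y')$ with $t'\ge t/2$ and $\|y'\|\le4\sigma\le\rho$. There are two cases.

- If $z\notin V$, then $y'$ lies in the compact set $\{\|y\|\le\rho,\ q(y)\le-a/2\}$, which misses $D_u$ by (2). By Lemma 2.2, $f(z)$ is bounded below by a positive constant independent of $z$ and $s$. So $f(z)>f(v)$ for large $s$.

- If $z\in V$, then $\phi(z)\ge at/4$. For large $s$, both $\phi(z)$ and $s$ lie in a half-line on which $m$ is convex and $m'<0$. Claim 3.2 with $h=(z-v)/t$, together with homogeneity, gives
$$f(z)\ge m(\phi(z))\ge m(s)+m'(s)\big(\phi(z)-\phi(v)\big)>f(v)-|m'(s)|\,\|\phi'(v)\|\,\|z-v\|.$$

By (6), this completes the proof. □

**Corollary 3.3.** *Let $f$ satisfy $(*)$ and let $\Gamma$ be as in Theorem 3.1.*

(a) *Along $\Gamma$, the Hessian has at most $\dim D(f)\le n-2$ nonpositive eigenvalues.*

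(b) *It is positive definite along $\Gamma$ if $D(f)$ has an isolated point, or a regular point with a positive definite second fundamental form. This is the case if $f_d$ has finitely many zeros on $\mathbb S^{n-1}$, and in particular if $n=2$.*

(c) *If $n\ge3$ and $f_d$ has no real linear factor, the Hessian has at most $n-3$ nonpositive eigenvalues along $\Gamma$. For $n=3$ it is then positive definite.*

*Proof.* Parts (a) and (b) follow from Theorem 3.1(iv), Lemma 2.2 and Definition 2.3. For (c), suppose that $\kappa=n-2$. At every regular point, $\dim T_u=n-2$ and both $\mathrm{II}_{u,\nu}$ and $\mathrm{II}_{u,-\nu}$ are nonpositive, hence zero. So $D(f)$ contains an open piece of a great $(n-2)$-sphere. Then $f_d$ vanishes on a hyperplane and has a real linear factor. □

The optimal constant and the rates can also be obtained on the tangency curve itself. This is the case $P=\mathrm{id}$ of the next statement, since the half-branch used in [12, Section 3] consists of minimizers of $f$ on spheres.

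**Proposition 3.4.** *Let $f$ satisfy $(*)$, and let $P$ be an orthogonal projection whose kernel misses $D(f)$. For large $s$, the function $f$ attains its minimum on $\{\|Px\|=s\}$. With suitable constants $\beta,c,K>0$, every such minimizer $v$ satisfies* (i) *and* (iii) *of Theorem 3.1, and*

$$f(z)\ge f(v)-\|f'(v)\|\,\|P(z-v)\|\qquad\text{for all }z\in\mathbb R^n.$$

*Moreover, $f''(v)$ has at most $\operatorname{rank}P-1$ negative eigenvalues.*

*Proof.* Let $f^*=0$. By Lemma 2.2, there are $\delta,b>0$ with $\|Px\|\ge b\|x\|$ whenever $f(x)\le\delta$. The curve $r\vartheta(r)$ of a steady point meets $\{\|Px\|=s\}$ for all large $s$. So the minimum $m(s)$ over this set exists and satisfies (1), and $s\le\|v\|\le s/b$.

Let $m$ be convex on $[s_1,+\infty)$. On $\{\|Pz\|\le s_1\}$ the function $f$ has a positive lower bound, while $m(s)+s|m'(s)|\to0$. Hence, for large $s$ and all $z$,

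$$f(z)\ge m(s)+m'(s)(\|Pz\|-s)\ge f(v)-|m'(s)|\,\|P(z-v)\|.$$

Finally, $f(x)-m(\|Px\|)$ has a local minimum at $v$. With $e=Pv/s$, this gives

$$f'(v)=m'(s)e,\qquad f''(v)\ge m''(s)\,ee^T+\frac{m'(s)}{s}\,(P-ee^T).$$

The last form is nonnegative on $\ker P\oplus\mathbb Re$. All the assertions now follow from (1). □

## 4. Extremal polynomials

The polynomials in this section are modelled on the classical example $(xy-1)^2+y^2$.

We call a nonempty submanifold $D\subset\mathbb S^{n-1}$ of dimension $k\le n-2$ a *nonsingular projective set* if it is the common zero set on $\mathbb S^{n-1}$ of forms $g_1,\dots,g_l$ whose gradients span $N_u$ at each $u\in D$. These are the preimages in the sphere of the nonempty proper nonsingular real algebraic subsets of $\mathbb{RP}^{n-1}$.

**Theorem 4.1.** *Let $D$ be a nonsingular projective set. There are a polynomial $f$ satisfying $(*)$, with $f^*=0$ and $D(f)=D$, and a number $\delta>0$, with the following property. If $f(x)<\delta$ and $\|f'(x)\|\le1$, then at least $\kappa(D)$ eigenvalues of $f''(x)$ are at most $-f(x)/\|x\|^2$.*

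For such $D$, the number $n-\kappa$ in Theorem 3.1(iv) therefore cannot be increased, even if arbitrary minimizing Palais–Smale sequences are allowed. When $\kappa(D)\ge1$, the order of the bound in Theorem 3.1(iii) cannot be improved either.

*Proof.* Choose integers $j_i\ge0$ such that $H=\sum_i\|x\|^{2j_i}g_i^2$ is a form of degree $2\ell-2$ with $\ell\ge4$. Put

$$S=\|x\|^2H,\qquad f=(S-1)^2+\|x\|^2H^2.$$

For $x=r\theta$ with $r>0$ and $\|\theta\|=1$, we have $S=r^{2\ell}H(\theta)$ and $f=(S-1)^2+S^2/r^2$. Hence $f>0$, and $f\to0$ along a sequence exactly when $S\to1$ and $r\to\infty$. In that case $H(\theta)\to0$. Conversely, each point of $D$ is a limit of points $\theta\notin D$, for which we may take $r=H(\theta)^{-1/(2\ell)}$. Thus $(*)$ holds, $f^*=0$ and $D(f)=D$.

By compactness, it suffices to prove the eigenvalue bound for all late terms of any sequence of points $x=r\theta$ with $f(x)\to0$, $\|f'(x)\|\le1$ and $\theta\to u_0\in D$.

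The Hessian of $H|_{\mathbb S^{n-1}}$ is positive definite on the normal spaces of $D$. By the Morse–Bott lemma [1], the sphere has a smooth parametrization $\chi(y,b)$ near $u_0$, with $y\in\mathbb R^k$ and $b\in\mathbb R^{n-1-k}$, such that $H(\chi(y,b))=\|b\|^2$. Write $\theta=\chi(y,b)$ and $u=\chi(y,0)\in D$. Then $\|b\|\sim r^{-\ell}$, so $\|b\|=O(r^{-4})$.

We have

$$f'(x)=\mu S'(x)-2S^2r^{-3}\theta,\qquad\mu=2(S-1)+2S/r^2.$$

The component of $S'(x)$ orthogonal to $\theta$ has norm comparable to $r^{2\ell-1}\|b\|\sim r^{\ell-1}$. Since $\|f'(x)\|\le1$, we get $\mu=O(r^{-3})$. Therefore $S=1+O(r^{-2})$ and $f(x)\sim r^{-2}$. Also,

$$\langle f'(x),\theta\rangle=2\ell\mu S/r-2S^2r^{-3}=-2r^{-3}+O(r^{-4}).\tag{7}$$

For a unit vector $\alpha\in\mathbb R^k$, let $\gamma_b(\tau)=\chi(y+\tau\alpha,b)$. Put $\omega=\gamma_b'(0)$ and $\xi=\gamma_0'(0)\in T_u$. The function $\tau\mapsto f(r\gamma_b(\tau))$ is constant, so

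$$\langle f'(x),\omega\rangle=0,\qquad r\langle f''(x)\omega,\omega\rangle=-\langle f'(x),\gamma_b''(0)\rangle.\tag{8}$$

The curves $\gamma_b$ and $\gamma_0$, together with their first two derivatives at $0$, differ by $O(r^{-4})$, uniformly in $\alpha$. Hence (7) and the first identity in (8) give

$$f'(x)=-2r^{-3}u+\nu+O(r^{-4}),$$

where $\nu$ is the component of $f'(x)$ in $N_u$. As $\langle u,\gamma_0''(0)\rangle=-\|\xi\|^2$, the second identity in (8) becomes

$$r\langle f''(x)\omega,\omega\rangle=-2r^{-3}\|\xi\|^2+\mathrm{II}_{u,-\nu}(\xi)+O(r^{-4}).$$

By Definition 2.3, $\mathrm{II}_{u,-\nu}\le0$ on a subspace of $T_u$ of dimension $\kappa(D)$. The correspondence $\xi\mapsto\omega$ extends to an injective linear map with $\|\omega\|\sim\|\xi\|$. On the image of that subspace,

$$\langle f''(x)\omega,\omega\rangle\le-(2+o(1))\,r^{-4}\|\omega\|^2.$$

Since $f(x)/\|x\|^2\sim r^{-4}$, the theorem follows. □

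**Theorem 4.2.** *Let $n\ge3$. For $(x,z)\in\mathbb R^{n-1}\times\mathbb R$ and $w=\|x\|^2$, put*

$$F_1=w(1+w)z^2-2wz+1,\qquad F_3=w^3(1+w)z^2-2w^3z+w^2-w+1.$$

*These polynomials, of degrees $6$ and $10$, are positive and have infimum $0$. Moreover:*

(i) *along every minimizing Palais–Smale sequence of $F_1$ or $F_3$, the Hessian eventually has at least $n-2$ negative eigenvalues;*

(ii) *the Hessian of $F_3$ has a negative eigenvalue at every point of $\mathbb R^n$.*

*Proof.* For $i\in\{1,3\}$ and $B=w^i(1+w)$, we have

$$F_i=\frac1{1+w}+B\Big(z-\frac1{1+w}\Big)^2.$$

So $F_i>0$, $\inf F_i=0$, and $w\to\infty$ along every minimizing sequence.

Fix $(x_0,z_0)$ with $x_0\ne0$, and let $p=\partial_zF_i(x_0,z_0)$. Completing the square gives

$$F_i-pz=g(\|x\|)+B\,(z-Z(x))^2,$$

where, with $w=r^2$,

$$g(r)=\frac{1-p}{1+w}-\frac{p^2}{4B},\qquad Z=\frac1{1+w}+\frac p{2B}.$$

By the choice of $p$, we have $z_0=Z(x_0)$. On the tangent space of the graph of $Z$, the Hessian of $F_i$ at $(x_0,z_0)$ therefore agrees with that of $g(\|x\|)$ at $x_0$. For $r=\|x_0\|$, the latter has the eigenvalues $g''(r)$ and $g'(r)/r$, the second with multiplicity $n-2$.

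(i) If $p\to0$ and $r\to\infty$, then $g'(r)=-(2+o(1))r^{-3}<0$.

(ii) Let $i=3$, and put $\alpha=(1-p/2)^2$ and $\gamma=p^2/4$. By partial fractions,

$$g=\frac{\alpha}{1+w}-\gamma\Big(\frac1w-\frac1{w^2}+\frac1{w^3}\Big).$$

The polynomials $P_1=w^2-2w+3$ and $P_2=3w^2-10w+21$ are positive, and

$$\frac{g'}r=-\frac{2\alpha}{(1+w)^2}+\frac{2\gamma P_1}{w^4},\qquad g''=\frac{2\alpha(3w-1)}{(1+w)^3}-\frac{2\gamma P_2}{w^4}.$$

Since $(3w-1)P_1-(1+w)P_2=-24$, we obtain

$$P_2\,\frac{g'}r+P_1\,g''=-\frac{48\,\alpha}{(1+w)^3}.$$

If $\alpha>0$, then $g'<0$ or $g''<0$. If $\alpha=0$, then $\gamma=1$ and $g''<0$. This settles the points with $x_0\neq0$. Finally, $F_3(x,z_0)=1-\|x\|^2+O(\|x\|^4)$, so at $x_0=0$ the Hessian is negative in the $x$-directions. □

**Corollary 4.3.** *For $n\ge1$, the following are equivalent:*

(a) *$n\le2$;*

(b) *every polynomial bounded from below on $\mathbb R^n$ has a minimizing Palais–Smale sequence with positive semidefinite Hessians;*

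(c) *every polynomial bounded from below on $\mathbb R^n$ has a positive semidefinite Hessian at some point.*

*Proof.* Assume (a). If the infimum is attained, as it always is for $n=1$, a constant sequence gives (b). Otherwise apply Corollary 3.3(b). Clearly (b) implies (c), and (c) implies (a) by Theorem 4.2(ii). □

## 5. Remarks

**Remark 5.1.** The obstruction found in Section 4 can always be removed by a quadratic change of coordinates. Let $f$ satisfy $(*)$, and rotate the coordinates $(x,z)\in\mathbb R^{n-1}\times\mathbb R$ so that $f_d(0,1)\ne0$. By Lemma 2.2, $z=O(\|x\|)$ along minimizing sequences of $f$. The polynomial $\tilde f(x,z)=f(x,z-\|x\|^2)$ satisfies $(*)$, and its minimizing sequences have $\|x\|\to\infty$ and $z=\|x\|^2+O(\|x\|)$. Thus $D(\tilde f)=\{(0,1)\}$, and the Hessian of $\tilde f$ is positive definite along the half-branch of Theorem 3.1.

**Remark 5.2.** For a nonsingular projective set $D$, Theorems 3.1 and 4.1 determine the worst case among the polynomials with $D(f)=D$. We do not claim that $\kappa(D(f))$ is optimal for each individual $f$. Nor do we determine the worst case for other sets $D$, such as sets with boundary or singular points.

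## References

[1] A. Banyaga and D. E. Hurtubise, A proof of the Morse–Bott lemma, *Expo. Math.* **22** (2004), 365–373.

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] J. M. Borwein and D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, *Trans. Amer. Math. Soc.* **303** (1987), 517–527.

[4] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* **84** (1996), 497–540.

[5] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* **47** (1974), 324–353.

[6] H. V. Hà and T. S. Phạm, Global optimization of polynomials using the truncated tangency variety and sums of squares, *SIAM J. Optim.* **19** (2008), 941–951.

[7] D. S. Kim, M. T. Nguyen and T. S. Phạm, Subdifferentials at infinity and applications in optimization, arXiv:2307.15861.

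[8] J. H. Lee, G. M. Lee and T. S. Phạm, Existence theorems for optimal solutions in semi-algebraic optimization, arXiv:2308.05349.

[9] H. Omori, Isometric immersions of Riemannian manifolds, *J. Math. Soc. Japan* **19** (1967), 205–214.

[10] T. S. Phạm, Optimality conditions for minimizers at infinity in polynomial programming, arXiv:1706.00234.

[11] T. S. Phạm, Tangencies and polynomial optimization, arXiv:1902.06041.

[12] Nguyen Thi Thao, Remarks on Ekeland's variational principle for polynomial functions, *Acta Math. Vietnam.* **37** (2012), 231–242.
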